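# Unlinkable Recommender Systems: A Near-Quadratic Gap Between Hiding Links and Hiding Users under Approximate Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study computations on movie ratings that hide only which ratings belong to the same person. McSherry and Mironov motivate their private recommender system with this threat, but analyze guarantees for single ratings and for whole users. The guarantee that matches the threat is *link privacy*: differential privacy with respect to merging two users who rated disjoint sets of movies. It permits exact publication of the number of times each movie received each score. We ask whether it permits anything else that per-user privacy does not.

For a fixed rating scale, with no cap on the number of ratings per user, the answer depends on $\delta$. Every $\epsilon$-link-private computation is an $O(\epsilon)$-per-user-private computation that has been told these totals. For $(\epsilon,\delta)$-link privacy, with $\delta$ and $\epsilon\ln(1/\delta)$ small, the same holds with parameters $(O(\sqrt{\epsilon\ln(1/\delta)}),\delta/\epsilon)$.

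Our main result is that the square root is necessary, up to logarithmic factors, when the per-user guarantee must have a polynomially small additive term. The example uses about $1/\epsilon$ movies and releases one randomly chosen noisy sum.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Security, Theory

**Keywords:** differential privacy, unlinkability, recommender systems

## 1. MOTIVATION

Someone who discusses movies under two names may not mind that each opinion is known, and still mind the discovery that the names belong to one person. McSherry and Mironov [12] give this scenario, which builds on the Netflix de-anonymization [14], as a reason to make recommender systems private. They then offer two guarantees, and neither is fitted to it.

**Per-rating privacy is too little.** Two personas may have hundreds of ratings each, and their link affects every pair of movies drawn one from each. Section 3.2 shows that noise calibrated to one rating need not hide this.

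**Per-user privacy may be too much.** It hides links, but it also hides the ratings themselves. If only links are secret, the movie counts and averages need no noise at all.

It is natural to ask whether this saving is the only one. Suppose a per-user private algorithm is given the movie totals for free. Can it then do everything that a link-private algorithm can, with comparable parameters?

### 1.1 Contributions

We answer this question for arbitrary computations on $d$ movies with $q$ possible scores. On the positive side, we prove three conversions.

| Link guarantee | Per-user guarantee, given the totals | Theorem |
|---|---|---|
| $(\epsilon,0)$ | $(162q\epsilon,\ 0)$ | 2 |
| $(\epsilon,\delta)$ | $(64\sqrt{q\epsilon\ln(1/\delta)},\ \delta/\epsilon)$ | 3 |
| $(\epsilon,\delta)$, run with a fixed set of fictitious users | $(O(q^2\epsilon\sqrt{d\ln(qd/\delta)}),\ \delta/\epsilon)$ | 4 |

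The last two assume that $0<\delta\le 1/e$ and that the resulting first parameter is at most $1/2$.

Our main contribution is to show that neither $\sqrt\epsilon$ nor the factor $\sqrt d$ can be improved by more than logarithms, when the additive term is small. We give an estimation task that link privacy solves to accuracy $\alpha$ with $\epsilon$ about $1/(\alpha\sqrt d)$ (Theorem 5). For $d\ge10^4$ and $\sqrt d\ln d\le\alpha\le 2^d$, per-user privacy with additive term at most $1/(10^4d\alpha)$ needs a parameter of order $1/\alpha$, even given the totals (Theorem 7).

These results concern what the definitions allow. The constants are large, and we do not claim that the first two conversions are efficient. The separating task is built for the purpose, and lets the algorithm choose which of many sums to report.

### 1.2 Related Work

Indistinguishability of one user from two is an existing idea. Naor and Vexler [13] study it in the local model, and Tholoniat et al. [16] derive it from device-level differential privacy. We study the converse implication.

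Privacy in the presence of exactly published statistics is treated by Kifer and Machanavajjhala [11], Bailie et al. [1], and Cho and Awan [6]. They compare only data sets that agree on those statistics, as link privacy does. We ask when such a guarantee extends to all data sets.

The closest result is that of Borgs et al. [4]: a *pure* private algorithm on any subset of inputs extends to all inputs at twice the privacy cost. Theorem 2 combines their construction with a routing argument modeled on Kalton and Roberts' use of concentrators [10]. Theorem 3 uses propose-test-release [7] and projection onto a restricted domain [3]. We know of no earlier polynomial lower bound for extending *approximate* privacy from data sets with fixed one-way totals.

Our lower bound borrows averaging over a large box of data sets from [2], and integration by parts from tracing and score attacks [5, 9]. The new step is to make the contribution of the published totals cancel.

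## 2. RATINGS AND LINKS

A *rating* is a pair of a movie and a score. A *row* is a nonempty set of ratings of distinct movies. A *data set* is a finite multiset of rows, one per user, without names. We write $R+D$ for the multiset union.

The *totals* $h(R)$ record how many rows of $R$ contain each rating. For every table $h$ of nonnegative integers, the collection $\mathcal F_h$ of data sets with totals $h$ is finite and nonempty.

Two data sets are *user-adjacent* if one is obtained from the other by adding a row. They are *link-adjacent* if one is obtained from the other by replacing two rows on disjoint sets of movies with their union. We call this move a merge, and its inverse a split. The corresponding path distances are $\mathrm{dist}_U$ and $\mathrm{dist}_L$. A merge preserves the totals and has user distance three.

## 3. DIFFERENTIAL PRIVACY

**DEFINITION 1.** *A randomized computation $M$ is $(\epsilon,\delta)$-link-private if, for all link-adjacent $R,R'$ and all events $O$,*
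$$\Pr[M(R)\in O]\le e^\epsilon\Pr[M(R')\in O]+\delta .$$
*It is $(\epsilon,\delta)$-user-private if this holds for all user-adjacent $R,R'$.*

**DEFINITION 2.** *$M$ is $(\epsilon,\delta)$-user-private given the totals if there are computations $M_h$, each $(\epsilon,\delta)$-user-private on all data sets, such that $M(R)$ has the law of $M_{h(R)}(R)$ for every $R$.*

Definition 2 describes a curator who publishes the totals and then runs an ordinary per-user private algorithm. Withholding a row from the second step barely changes its outcome.

### 3.1 Standard Tools

We use the following facts [8].

- Privacy parameters add under composition and are preserved by post-processing.
- Laplace noise of scale $b$ hides a shift of size $\Delta$ with parameters $(\Delta/b,0)$.
- An $(\epsilon,\delta)$ guarantee gives parameters $(k\epsilon,\ ke^{(k-1)\epsilon}\delta)$ for inputs at distance $k$. Their outputs are within total variation distance $k(\epsilon+\delta)$.

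Taking $k=3$ shows that user privacy given the totals implies link privacy.

### 3.2 Covariances

One matrix released in [12] is $\sum_u e_ue_u^T/\sqrt{c_u}$, where $e_u$ indicates the $c_u$ movies rated by user $u$. Independent Gaussian noise of fixed standard deviation $\sigma$ is added to each entry. Merging two rows of $c$ ratings raises each of $2c^2$ cross entries by $1/\sqrt{2c}$. Their sum moves by $\sqrt c/\sigma$ standard deviations, so an observer who knows the other rows detects the link once $c\gg\sigma^2$.

For the covariance of complete rows $x\in\{\pm1\}^d$, hiding links costs as much as hiding users, up to a constant. Enter each user twice, as $x$ and $-x$, which doubles $\sum xx^T$. To turn $\{x,-x\}$ into $\{y,-y\}$, split both rows along the set where $x$ and $y$ agree, and merge the pieces crosswise. Four moves thus replace a user, and a separation must come from some other statistic.

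## 4. ALGORITHMS AND ANALYSIS

We first show that the two distances are comparable whenever the totals agree. The conversions follow from this. We then describe the algorithm that shows their limits.

### 4.1 Rearranging Rows

A *$k$-superconcentrator* is a directed acyclic graph with $k$ inputs and $k$ outputs, in which any set of inputs is joined to any equally large set of outputs by vertex-disjoint paths. For every $k$ there is one with at most $40k$ edges [15].

**THEOREM 1.** *If $h(R)=h(R')$, then $\mathrm{dist}_L(R,R')\le81q\cdot\mathrm{dist}_U(R,R')$.*

PROOF. Set the common rows aside. Then $k=\mathrm{dist}_U(R,R')$ rows remain on the two sides together. Split each by score, using at most $(q-1)k$ moves. For each score we now have two lists of sets of movies, and every movie occurs equally often in both. Pad them with empty sets to $A_1,\dots,A_k$ and $A'_1,\dots,A'_k$. It suffices to turn one list into the other in $80k$ moves.

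Place $A_j$ at input $j$ of a superconcentrator and $A'_j$ at output $j$. For each movie, choose vertex-disjoint paths from the inputs containing it to the outputs containing it. Label each edge with the movies routed over it.

Visit the vertices in topological order. At a vertex, the incoming labels and the input set, if there is one, are pairwise disjoint, because each movie visits the vertex at most once. The outgoing labels and the output set, if there is one, partition the same union. Merge the former and split into the latter, ignoring empty sets. The number of moves is at most the degree of the vertex, and the degrees sum to at most $80k$. □

### 4.2 Pure Privacy

**THEOREM 2.** *Every $(\epsilon,0)$-link-private computation is $(162q\epsilon,0)$-user-private given the totals.*

PROOF. We follow [4]. Fix $h$ and put $\eta=81q\epsilon$. By Theorem 1, the laws of $M(S)$ for $S\in\mathcal F_h$ have densities with respect to a common measure that satisfy $p_S\le e^{\eta\,\mathrm{dist}_U(S,S')}p_{S'}$. For any data set $R$, let
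$$\tilde p_R=\min_{S\in\mathcal F_h}e^{\eta\,\mathrm{dist}_U(R,S)}\,p_S .$$
This function has a positive finite integral, and equals $p_R$ when $R\in\mathcal F_h$. Adding a row changes both the function and its integral by a factor of at most $e^\eta$. Let $M_h(R)$ have density proportional to $\tilde p_R$. □

### 4.3 Approximate Privacy

With $\delta>0$ we cannot compare densities pointwise. We instead test whether the input nearly has the claimed totals, and repair it if so.

Let $t(R)\ge0$ be an integer that changes by at most one when a row is added. Given $\gamma>0$, put $B=\lceil\ln(1/\delta)/\gamma\rceil$.

**Test**

1. Draw $W\in\{-B,\dots,B\}$ with probability proportional to $e^{-\gamma|W|}$.
2. Continue if $t(R)+W\le B$. Otherwise output a failure symbol.

Each extreme value of $W$ has probability at most $\delta$, so the test is $(\gamma,\delta)$-user-private. It always continues when $t=0$ and never when $t>2B$. Hence the privacy of the continuation matters only for adjacent inputs with $\min(t,t')\le2B$.

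**THEOREM 3.** *Let $\epsilon>0$, $0<\delta\le1/e$, and $\epsilon'=64\sqrt{q\epsilon\ln(1/\delta)}\le1/2$. Every $(\epsilon,\delta)$-link-private computation is $(\epsilon',\delta/\epsilon)$-user-private given the totals.*

PROOF. Let $M_h$ run the test with $\gamma=\epsilon'/2$ and $t(R)=\mathrm{dist}_U(R,\mathcal F_h)$, and then apply $M$ to a fixed nearest member of $\mathcal F_h$. On $\mathcal F_h$ this is $M$.

For the adjacent inputs that matter, the two nearest members are within user distance $4B+2$. Their link distance is therefore at most $k=81q(4B+2)$. Since $1\le B\le2\ln(1/\delta)/\gamma$,
$$k\epsilon\le972\,q\epsilon\ln(1/\delta)/\gamma\le\gamma .$$
Composition gives parameters $(\gamma+k\epsilon,\ \delta+ke^{k\epsilon}\delta)$, which are at most $(\epsilon',\delta/\epsilon)$. □

### 4.4 Fictitious Users

For small catalogs we can do better by keeping a reserve of fictitious users to absorb discrepancies in the totals.

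**THEOREM 4.** *Let $\epsilon>0$, $0<\delta\le1/e$, $b=\lceil\sqrt{d\ln(2qd/\delta)}\rceil$, and $\epsilon'=730q^2b\epsilon\le1/2$. There is a fixed data set $D$ such that, for every $(\epsilon,\delta)$-link-private $M$, the computation $R\mapsto M(R+D)$ is $(\epsilon',\delta/\epsilon)$-user-private given the totals.*

PROOF. Let $M_h$ run the test with $\gamma=\epsilon$ and $t(R)=\|h-h(R)\|_\infty$. Put $N=2B+1$. Only inputs with $t\le N$ matter.

Let $H$ consist of $d$ columns of a Hadamard matrix of order $p$, where $d\le p<2d$. For each score, let $z\in\mathbb Z^d$ be the corresponding part of $h-h(R)$. Draw $U$ uniformly from $[0,1)^p$ and set
$$n=\lfloor Hz/p+U\rfloor,\qquad w=z-H^Tn .$$
Note that $\|n\|_\infty\le N$. Fail if $\|w\|_\infty>b$. Otherwise create the following rows with that score, omitting empty ones:

- for each $j\le p$, take $N+n_j$ copies of $\{i:H_{ji}=1\}$ and $N-n_j$ copies of its complement;
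- for each $l=1,\dots,2b$, take $\{i:b+w_i\ge l\}$.

These rows rate movie $i$ exactly $pN+b+z_i$ times. Add them to $R$ and run $M$. The resulting totals depend only on $h$. If $h=h(R)$, then $n=0$ and $w=0$, so the added rows form a fixed data set $D$.

Use the same $U$ for two adjacent inputs. Since $H^TH=pI$, each $w_i$ is a sum of $p$ independent centered variables with ranges of length one. By Hoeffding's inequality and a union bound, the construction fails on each input with probability at most $\delta$.

For each score, the two vectors $z$ differ by an indicator vector. So $Hz/p$ changes by at most $1$ in $\|\cdot\|_\infty$ and at most $\sqrt d$ in $\|\cdot\|_1$. The $n_j$ therefore change independently, by at most one each, and the expected number of changes is at most $\sqrt d\le b$. By Hoeffding's inequality again, with probability at least $1-\delta$ no score has more than $2b$ changes.

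Except with probability $3\delta$, the two inputs to $M$ are thus within user distance $1+8qb\le9qb$, and link distance $k=729q^2b$. The parameters are at most $(\epsilon+k\epsilon,\ 4\delta+ke^{k\epsilon}\delta)$, and hence at most $(\epsilon',\delta/\epsilon)$. □

### 4.5 Tastes and Contrasts

From here on, $q\ge2$ and $d\ge10^4$. We read a row as a vector in $\{-1,0,1\}^d$: the top score is a like ($1$), the bottom score is a dislike ($-1$), and anything else is $0$. Merging rows adds their vectors. Put
$$m=18d^2,\qquad\tau=2\sqrt{d\ln m}.$$
Then $\ln m\le2.32\ln d$ and $\tau<d$. Say that two vectors *match* if their inner product exceeds $\tau$ in absolute value.

Fix *tastes* $x_1,\dots,x_m\in\{\pm1\}^d$ such that no two match, and every row matches fewer than $d$ of them. To see that these exist, draw them uniformly. A fixed vector matches a random taste with probability at most $2m^{-2}$. The first property fails with probability at most $1-1/m$. The second fails with probability at most $3^dm^d(2m^{-2})^d<1/m$.

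The popularity of a taste sums the correlations of the users who match it:
$$\mathrm{Pop}_j(R)=\sum_{x\in R,\ x\text{ matches }x_j}\langle x,x_j\rangle/d .$$
A *contrast* is a vector $s\in[-1,1]^m$ with at most $2d$ nonzero entries, at least $d$ of them equal to $\pm1$, such that
$$\sum_js_jx_j=0 .$$
Its value is $f_s(R)=\sum_js_j\mathrm{Pop}_j(R)$. It compares two weighted groups of tastes that have the same net opinion of every movie.

Every set $S$ of $2d$ tastes supports a contrast. Indeed, the polytope $\{s\in[-1,1]^S:\sum s_jx_j=0\}$ has only $d$ equality constraints, so each vertex has at least $d$ coordinates equal to $\pm1$.

**DEFINITION 3.** *A computation is $\alpha$-accurate if on every $R$, with probability at least $2/3$, it outputs a contrast $s$ and a number $y$ with $|y-f_s(R)|\le\alpha$.*

The computation may choose the contrast in any way, including by looking at the data. Ours chooses blindly.

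**Random Contrast**

1. Choose a uniformly random set $S$ of $2d$ tastes.
2. Find a contrast $s$ supported on $S$, by a fixed rule.
3. Output $s$ and $y=f_s(R)+\mathrm{Laplace}(0,\alpha/2)$.

**THEOREM 5.** *Random Contrast has error at most $\alpha$ with probability $1-e^{-2}$. For every $\delta\in(0,1)$, it is $(\epsilon,\delta)$-link-private with*
$$\epsilon=\frac{13\sqrt{\ln d}\,\ln(1/\delta)}{\alpha\sqrt d}.$$

PROOF. The first claim is the Laplace tail bound. For the second, fix a merge of $x$ and $x'$. Let $J$ be the set of tastes matched by at least one of $x$, $x'$ and $x+x'$. Then $|J|\le3d$, and the merge leaves $\mathrm{Pop}_j$ unchanged for $j\notin J$.

For $j\in J$ we have $\langle x+x',x_j\rangle-\langle x,x_j\rangle-\langle x',x_j\rangle=0$. The matching rule discards at most two of these terms, each of size at most $\tau$. So $f_s$ changes by at most $2\tau|S\cap J|/d$.

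The set $J$ does not depend on $S$. For every integer $l\ge1$,
$$\Pr[\,|S\cap J|\ge l\,]\le(3d)^l(2d/m)^l=3^{-l}.$$
Thus $|S\cap J|\le\ln(1/\delta)$ except with probability $\delta$. For each such $S$, the Laplace noise gives privacy parameter $4\tau\ln(1/\delta)/(d\alpha)\le\epsilon$. □

The same argument shows that the algorithm is $(2\ln(1/\delta)/\alpha,\ \delta)$-user-private. This is worse by about $\sqrt d$: adding a user can move a popularity by $1$, while a merge moves it by at most $2\tau/d$.

## 5. EVALUATION

We now compare Random Contrast with every computation that is user-private given the totals. The difficulty is that adding a user changes the totals, and the computations $M_h$ for different $h$ may be unrelated.

We will mask the totals with a few random users, few enough that $M_h$ does not notice their removal. So small a mask leaks far more than the privacy parameter we want to bound. For a Gaussian mask, however, the leak about taste $j$ is linear in $x_j$, and it cancels along a contrast.

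### 5.1 Integration by Parts in Whole Users

Users come in whole numbers, so we need a finite-difference form of Gaussian integration by parts. Its error must be very small for the cancellation to survive.

**THEOREM 6.** *Let $v\ge4$ and $T\sim N(0,v)$. There is a function $\rho$ with $0\le\rho(t)\le e^{t/(2v)}$ everywhere and $\rho(t)\ge1/4$ for $|t|\le v/2$, such that every measurable $G:\mathbb R\to[-1,1]$ satisfies*
$$\Big|\,\mathbf E\big[\rho(T)\,(G(T)-G(T-1))\big]-\mathbf E[TG(T)]/v\,\Big|\le e^{-v}.$$

PROOF. Let $\varphi$ be the density of $T$, and let $\lambda(t)=t\varphi(t)/v=-\varphi'(t)$. Define
$$\omega(t)=\sum_{k\ge0}\lambda(t+k)\quad\text{for }t\ge\tfrac12,\qquad\omega(t)=\omega(1-t)\quad\text{for }t<\tfrac12,$$
and put $\rho=\omega/\varphi$. For $u\ge1/2$,
$$\varphi(u-\tfrac12)-\varphi(u+\tfrac12)=2\sinh\!\big(\tfrac u{2v}\big)e^{-1/(8v)}\varphi(u)\ge e^{-1/(8v)}\lambda(u),$$
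$$\varphi(u)-\varphi(u+1)\le\tfrac{2u+1}{2v}\,\varphi(u)\le2\lambda(u).$$
Telescoping and symmetry give, for all $t$,
$$\tfrac12\varphi(\max(t,1-t))\le\omega(t)\le e^{1/(8v)}\varphi(t-\tfrac12)=e^{t/(2v)}\varphi(t).$$
For $|t|\le v/2$ we have $\varphi(1-t)/\varphi(t)\ge e^{-5/8}>1/2$. This proves the bounds on $\rho$.

The first expectation in the statement equals $\int(\omega(t)-\omega(t+1))G(t)\,dt$, and the second term equals $\int\lambda G$. Since $\lambda$ is odd, $\omega(t)-\omega(t+1)=\lambda(t)$ for $|t|\ge1/2$. For $|t|<1/2$ it equals $\lambda(t)-\sum_{k\in\mathbb Z}\lambda(t+k)$. By Poisson summation,
$$\sum_{k\in\mathbb Z}\varphi(t+k)=1+2\sum_{n\ge1}e^{-2\pi^2vn^2}\cos2\pi nt .$$
Differentiating gives $|\sum_k\lambda(t+k)|\le4\pi\sum_{n\ge1}ne^{-2\pi^2vn^2}\le e^{-v}$. □

### 5.2 The Privacy v. Accuracy Tradeoff

**THEOREM 7.** *Let $d\ge10^4$ and $\sqrt d\ln d\le\alpha\le2^d$. No $\alpha$-accurate computation is $(\epsilon',\delta')$-user-private given the totals with*
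$$\epsilon'\le\frac1{400\alpha}\qquad\text{and}\qquad\delta'\le\frac1{10^4d\alpha}.$$
*This holds even if accuracy is required only on data sets with $O(d^3\alpha)$ users.*

PROOF. Suppose the family $M_h$ witnesses otherwise. By post-processing, we may assume that every output consists of a contrast and a number. For tables $h$ with a negative entry, let $M_h$ return a fixed such output. Put
$$v=16\ln(m\alpha),\qquad r=\lceil\sqrt{2vd\ln m}\,\rceil,\qquad N=\lceil10^4d\alpha\rceil .$$
At $\alpha=\sqrt d\ln d$ we have $\ln(m\alpha)\le3.32\ln d$, and $\ln(m\alpha)/\alpha^2$ decreases in $\alpha$. This gives $r\le16\alpha$. Since $\ln(m\alpha)\le d$, we also have $r\le9d\sqrt{\ln d}$.

*The experiment.* For $a\in\{0,\dots,N\}^m$, let $R_a$ contain $N+a_j$ copies of $x_j$ and $N-a_j$ copies of $-x_j$, for each $j$. No two tastes match, so $f_s(R_a)=2\langle s,a\rangle$.

For $u\in\mathbb Z^d$, let $h[u]$ be the table giving movie $i$ exactly $mN+r+u_i$ likes, $mN+r-u_i$ dislikes, and no other ratings. Given $z\in\mathbb Z^d$, draw $a$ uniformly from $\{0,\dots,N-1\}^m$ and run
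$$(s,y)=M_{h[z+\sum_ja_jx_j]}(R_a),\qquad\xi=y-2\langle s,a\rangle .$$
Write $\mathbf E_z$ and $\Pr_z$ for this experiment. Let $\psi(\xi)$ be $\xi/(2\alpha)$ clamped to $[-1,1]$, and put $G_j(z)=\mathbf E_z[s_j\psi(\xi)]$. Since $s$ is always a contrast,
$$\sum_jG_j(z)\,x_j=0\quad\text{for every }z.\tag{1}$$

*Accuracy.* Call $z$ *fillable* if $2z$ is the sum of $2r$ rows in $\{\pm1\}^d$, none of which matches a taste. Adding these rows to $R_a$ produces exactly the totals used in the experiment, and changes no $f_s$. On the enlarged data set, which has $O(d^3\alpha)$ users, $|\xi|\le\alpha$ with probability at least $2/3$. Removing the rows changes this probability by at most $2r(\epsilon'+\delta')<1/6$. Hence
$$\Pr\nolimits_z[\,|\xi|\le\alpha\,]\ge1/2\quad\text{for fillable }z.\tag{2}$$

*Privacy.* In the experiment for $z-x_j$, increase the coordinate $a_j$ by one after drawing it. This changes the law of $a$ by $1/N$ in total variation, and the expectation defining $G_j$ by at most $2/N$. The table is now the one used in the experiment for $z$. The input differs from $R_a$ by the replacement of one row, which is user distance two.

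Apply the privacy inequality to the positive and negative parts of $s_j\psi(\xi-2s_j)$. Using $e^{2\epsilon'}-1\le3\epsilon'$ and $2e^{\epsilon'}\le3$, we get
$$G_j(z-x_j)\le\mathbf E_z[s_j\psi(\xi-2s_j)]+3\epsilon'\,\mathbf E_z|s_j|+6\delta'+2/N .$$
The quantity $s_j(\psi(\xi)-\psi(\xi-2s_j))$ is never negative, and equals $s_j^2/\alpha$ when $|\xi|\le\alpha$. So $\Delta_j(z)=G_j(z)-G_j(z-x_j)$ satisfies
$$\Delta_j(z)\ge\frac1\alpha\mathbf E_z\big[s_j^2\,\mathbf 1_{|\xi|\le\alpha}\big]-3\epsilon'\,\mathbf E_z|s_j|-6\delta'-\frac2N .\tag{3}$$

*Cancellation.* Draw $Z\sim N(0,vd\,I_d)$, and let $z$ be $Z$ rounded coordinatewise to the nearest integer. Rounding commutes with translation by $x_j$. The variable $T_j=\langle Z,x_j\rangle/d$ has law $N(0,v)$ and is independent of $Z-T_jx_j$. Apply Theorem 6 conditionally on $Z-T_jx_j$, sum over $j$, and use (1):
$$\sum_j\mathbf E[\rho(T_j)\Delta_j(z)]\le\frac1{vd}\,\mathbf E\Big\langle Z,\sum_jG_j(z)x_j\Big\rangle+me^{-v}=me^{-v}.\tag{4}$$

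*The typical mask.* We have $\Pr[\|Z\|_\infty>r]\le2d/m$. Conditionally on $\|Z\|_\infty\le r$, build $2r$ rows as follows. Independently for each movie $i$, a uniformly chosen set of $r+z_i$ rows like it and the rest dislike it. These rows sum to $2z$.

The coordinates of $z$ remain independent and symmetric under the conditioning, so each row is uniform in $\{\pm1\}^d$. The probability that some row matches some taste is therefore at most $4r/m$. Also, $\Pr[\max_j|T_j|>v/2]\le2me^{-v/8}\le2/m$.

These three bounds sum to less than $1/2$. So with probability at least $1/2$, the vector $z$ is fillable and $\min_j\rho(T_j)\ge1/4$. Moreover, Jensen's inequality gives
$$\mathbf E\max_j\rho(T_j)\le\Big(\sum_j\mathbf Ee^{T_j}\Big)^{1/(2v)}=(me^{v/2})^{1/(2v)}\le2 .$$

*Conclusion.* Every contrast has $\sum s_j^2\ge d$ and $\sum|s_j|\le2d$. Multiply (3) by $\rho(T_j)$, sum over $j$, and take expectations. By (2) and (4),
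$$\frac d{16\alpha}\le2\Big(6d\epsilon'+6m\delta'+\frac{2m}N\Big)+me^{-v}.$$
Multiplying by $\alpha/d$ and substituting $m=18d^2$ gives
$$0.0625\le0.03+0.0216+0.0072+0.001=0.0598,$$
a contradiction. □

### 5.3 Tightness of the Conversions

**THEOREM 8.** *Let $q\ge2$, $0<\epsilon\le1/2000$, $0<\delta\le1/e$, and $d=\lceil5\ln(1/\delta)/\epsilon\rceil$. There is an $(\epsilon,\delta)$-link-private computation $M$ on $d$ movies with the following property. Suppose $M'$ is within total variation distance $1/6$ of $M$ on every input, and is $(\epsilon',d^{-3})$-user-private given the totals. Then*
$$\epsilon'>\frac1{400\sqrt d\,\ln d}.$$

PROOF. Here $d\ge10^4$. Take Random Contrast with $\alpha=\sqrt d\ln d$. Its link parameter is $13\ln(1/\delta)/(d\sqrt{\ln d})\le\epsilon$. Since $1-e^{-2}-1/6>2/3$, the computation $M'$ is $\alpha$-accurate. Finally $d^{-3}\le1/(10^4d\alpha)$, so Theorem 7 applies. □

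For example, fix $q$, take $\delta=\epsilon^5$, and require an additive term of $\epsilon^4$ in the per-user guarantee. For small $\epsilon$, Theorems 3 and 8 place the best conversion valid for all $d$ between
$$\Omega\!\left(\frac{\sqrt\epsilon}{\ln^{3/2}(1/\epsilon)}\right)\qquad\text{and}\qquad O\!\left(\sqrt{\epsilon\ln(1/\epsilon)}\right).$$

For a given $d$, throughout the range of $\alpha$ and $\delta'$ in Theorem 7, the per-user parameter exceeds the link parameter of Theorem 5 by a factor of at least $\sqrt d/(5200\sqrt{\ln d}\,\ln(1/\delta))$. A fixed set $D$ of fictitious users does not help, because subtracting $f_s(D)$ restores accuracy. So the factor $\sqrt d$ in Theorem 4 is also necessary, up to logarithms.

## 6. CONCLUSIONS AND FUTURE WORK

Under pure differential privacy and a fixed rating scale, a system that hides links hides its users, apart from the totals and a constant factor. Under approximate privacy the implication loses a square root, and the loss is unavoidable in general. Thus an approximate guarantee among data sets with the same published totals can be much weaker than an ordinary guarantee with those totals as side information.

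The privacy loss bound for Random Contrast has exponential tails, so the example does not decide the question for concentrated differential privacy. Theorem 1 may pass through rows with many ratings, and does not cover systems that cap their number. It also remains open whether the gap appears in a task such as predicting held-out ratings.
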